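# HIDING THE DONOR FROM FINITE DONOR PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive learning on paired single-cell assays rewards recognition of the donor when negatives come from all donors. MINUET avoids this by drawing negatives within donors, and it also matches donor means and covariances. We ask how many statistics a penalty would have to match to remove the reward on its own. We consider population losses, statistics fixed before training, and the worst case over unit-norm representations of dimension $k$ at temperature $\tau\le1/e$. For fixed numbers of donors and negatives, large $k$ and small $\tau$, any $\exp(c\min\{k,\tau^{-1/2}\})$ statistics can be matched exactly while almost the whole reward remains. If also $k\le\tau^{-1/4}$, the number required is $\tau^{-\Theta(k)}$, so a histogram is optimal up to the constant in the exponent. When the two assays have identical embeddings, $\Theta(Nk\log(1/\tau))$ statistics are necessary and sufficient for $N$ negatives. Necessity holds for a fixed number of donors and large $N$, with $\log N$ at most a small multiple of $\min\{k\log(1/\tau),\tau^{-1/2}\}$. For identical embeddings we also determine the least possible worst-case reward at every penalty size, up to an additive $O(\log\log N)$.

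## 1 INTRODUCTION

A multiome experiment yields an RNA profile and an ATAC profile for each cell, and a contrastive model learns by picking a cell's second profile out of a set of negatives (van den Oord et al., 2018). If the negatives come from $n$ donors, recognizing the donor eliminates most of them. Anonymous (2027) show that an additive donor cue can lower the loss by about $\log n$. Their method, MINUET, therefore samples negatives within donors, at the cost of never contrasting two individuals. This paper asks whether a better donor penalty could make that restriction unnecessary.

There is reason to hope so. In the synthetic ablation of Anonymous (2027, Section C), pooled negatives do little harm once each donor is centered. Matching means defeats an additive cue, and MINUET matches covariances too. One could go on to match higher moments, cluster frequencies or random features.

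We bound what any such list can achieve. With two separate encoders, fixed numbers of donors and negatives, large dimension $k$ and low temperature $\tau$, the list must be exponentially long in $\min\{k,\tau^{-1/2}\}$ (Theorem 3.1). Each encoder can add a little noise that the other encoder never sees. The noise changes no similarity, but it conceals the donor from the statistics. A shared prediction head does not prevent this: on a simple cohort, every near-minimizer of the combined objective encodes the donor (Corollary 3.1).

The answer changes when the two assays have the same embedding. About $Nk\log(1/\tau)$ random features then remove the reward for $N$ negatives, whatever the distribution of cells. Over an explicit range of $N$, no choice of statistics improves this order (Theorem 3.2). In a fixed large dimension, exact agreement of the assays thus reduces the size of the penalty from a high power of $1/\tau$ to a logarithm.

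## 2 RELATED WORK

**Shortcuts and distribution matching.** Robinson et al. (2021) study shortcuts in contrastive learning, and Tsai et al. (2022) condition the negatives on a nuisance variable. The closest result to ours is Proposition A.1 of Anonymous (2027), which computes the reward for an additive cue with no penalty present. Smola & Smola (2026) study the differences between groups that finitely many fairness criteria leave undetected. Zhao et al. (2026) characterize the rotation-invariant tests that control the uniformity term of InfoNCE linearly. Arora et al. (2017) show that distributions of small support approximately fool discriminators of bounded size. We require exact matching of arbitrary statistics and count how many are needed before the remaining differences stop lowering the loss.

**Sketches and widths.** Compressive learning summarizes a distribution by random feature means (Gribonval et al., 2021). Belhadji & Gribonval (2024) obtain multiplicative guarantees for separated mixtures. We need an additive guarantee for all distributions, which follows from Liaw et al. (2017). To convert it into a bound on the loss, we use a special case of the maximum diversity theorem (Leinster & Meckes, 2016; Leinster & Roff, 2021). Our lower bound for identical embeddings adapts the volume argument for Gelfand widths (Foucart et al., 2010) and the restriction argument of Göös et al. (2016).

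**Hidden directions.** Diakonikolas et al. (2017) hide a distribution with prescribed low moments in a random direction to prove statistical query lower bounds. The proof of Theorem 3.1 borrows this idea. Here the concealment must also leave the contrastive scores intact, and the statistics must agree exactly for each assay and for their average.

## 3 FROM MATCHED STATISTICS TO THE DONOR REWARD

Consider $n\ge2$ equally likely donors in one covariate group. Let $k\ge2$ and $0<\tau\le1/e$, and let $\mathbb S$ be the unit sphere of $\mathbb R^k$. A *representation* gives, for each donor $D=d$, the law of a cell's RNA and ATAC embeddings $(U,V)\in\mathbb S^2$. With $N\ge1$ independent negatives $V_j$, its loss is

$$\mathcal L=\mathbb E\log\Big(1+\sum_{j=1}^Ne^{(\langle U,V_j\rangle-\langle U,V\rangle)/\tau}\Big).$$

Write $\mathcal L_{\rm within}$ when the negatives come from the anchor's donor and $\mathcal L_{\rm pool}$ when they come from all donors. The *donor reward* is

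$$\Gamma=\mathcal L_{\rm within}-\mathcal L_{\rm pool}.$$

It is zero for identically distributed donors. If an additive cue is given to such donors, it is the expected loss reduction of Anonymous (2027). Exchanging the assays changes none of our arguments, so the results also cover the loss averaged over both directions.

A *penalty of size $F$* is specified by a bounded Borel map $\varphi$ from the unit ball to $\mathbb R^F$. A representation is *matched* if each of

$$\mathbb E[\varphi(U)\mid D],\qquad\mathbb E[\varphi(V)\mid D],\qquad\mathbb E[\varphi(\tfrac{U+V}2)\mid D]$$

is the same for all donors. A matched representation pays nothing, however large the penalty weight. Both penalties of MINUET vanish under this condition when $\varphi$ lists the $k(k+3)/2$ monomials of degrees one and two. Every representation we construct has mean zero in each donor, so centering by the population donor mean leaves it unchanged. Section A gives the proofs.

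**Means and covariances leave the reward in place.** In $\mathbb R^4$, let $U=V$ be uniform on $\{\pm e_i\}$ for donor 1. For donors 2 and 3, let it be uniform on the vectors of $\{\pm\frac12\}^4$ with an even and an odd number of minus signs, respectively. The three laws share all moments up to order three, and inner products across donors are $\pm\frac12$. At MINUET's temperature $\tau=0.1$, as $N\to\infty$,

$$\Gamma\to\log3-\log\Big(1+\frac{8(e^{-5}+e^{-15})}{1+6e^{-10}+e^{-20}}\Big)\approx0.95\log3.$$

**Private noise defeats exponentially many statistics.** Let $g(p)=\mathbb E\log(1+{\rm Bin}(N,p))$. A model that separates two equally common cell types perfectly, and nothing else, has pooled loss $g(\frac12)$. If it also separates the donors, its loss is $g(\frac1{2n})$. The difference is positive for every $N$ and is at least $\log n-2n/N$.

**Theorem 3.1 (Separate encoders).** *Fix $n$, $N$ and $\eta>0$. There are $c,k_0,\tau_0>0$, depending only on these, with the following property. Let $k\ge k_0$, $\tau\le\tau_0$, $k_\tau=\min\{k,\tau^{-1/2}\}$ and*

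$$\log F\le c\,k_\tau\log\frac e{k_\tau\sqrt\tau}.\tag{1}$$

*Then every penalty of size $F$ is matched by a representation with*

$$\mathcal L_{\rm within}\ge g(\tfrac12)-\eta,\qquad\mathcal L_{\rm pool}\le g(\tfrac1{2n})+\eta.$$

*Both embeddings are within mean squared distance $\eta$ of $Sx$, where $x$ is a fixed unit vector and $S$ is a fair sign independent of the donor.*

*Conversely, for all $k$ and $\tau$, some penalty of size at most $(1+4/(\eta\tau))^k$ forces $\Gamma\le\eta$ on every matched representation.*

For $k\le\tau^{-1/4}$, condition (1) allows $F=\lfloor\tau^{-ck/4}\rfloor$. In this range, cutting the worst-case reward to any fixed positive level below $g(\frac12)-g(\frac1{2n})$ takes $\tau^{-\Theta(k)}$ statistics. This holds even with one negative.

**A shared head does not close the shortcut.** Consider a cohort in which each cell has a fair sign $S$ as its type. With probability $\varepsilon_0$ the cell is *rare* and also has a state uniform on $[0,1]$. Otherwise it is *common*. These variables are independent of one another and of the donor, so all donors have the same biology. Each assay records them, the donor label, and its own independent uniform noise. We train unit-norm encoders and a linear head $P$ on

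$$\mathcal L_{\rm pool}+\tfrac{\lambda}2\,\mathbb E\big[\|PU-Se_1\|^2+\|PV-Se_1\|^2\big]+\mathcal L_{\rm donor},\tag{2}$$

where $\mathcal L_{\rm donor}$ is any nonnegative term that vanishes on matched representations.

**Corollary 3.1 (Near-minimizers encode the donor).** *Fix $n$, $N$, $\lambda\ge0$ and $\eta>0$. There are $\varepsilon_0,c,k_0,\tau_0>0$, depending only on these, such that under $k\ge k_0$, $\tau\le\tau_0$ and (1), every model within $\eta$ of the infimum of (2) satisfies*

$$I(V;D\mid\text{common})\ge\log n-2n/N-2\eta.$$

**Agreement of the assays makes a small penalty sufficient.** Let $\Gamma^*(F)$ be the infimum, over penalties of size $F$, of the supremum of $\Gamma$ over matched representations with $U=V$. With $\sigma$ the uniform law on $\mathbb S$, define

$$K(u,v)=e^{(\langle u,v\rangle-1)/\tau},\qquad C=\Big(\int K(u,v)\,\sigma(dv)\Big)^{-1},\qquad N_*=\min\{N,C\},\qquad H=k\log\frac1\tau.$$

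The capacity $C$ is the effective number of points that the softmax can tell apart.

**Theorem 3.2 (Identical embeddings).** *Let $M_F=\max\{1,F/H\}$ and $R=\max\{0,\log\min\{n,N_*/M_F\}\}$.*

*(a) There is an absolute constant $A$ such that, for all $n,N,k,\tau$ as above and all $F\ge1$,*

$$R-A\log\log(16N_*)\le\Gamma^*(F)\le R+A.$$

*(b) For every $\eta>0$ there is $A_\eta$, depending only on $\eta$, such that $F\ge A_\eta N_*H$ implies $\Gamma^*(F)\le\eta$.*

*(c) For every $n$ and $\eta\in(0,1]$ there are $a,N_0>0$, depending only on these, such that $F\le aNH$ implies $\Gamma^*(F)\ge\log n-\eta$, provided that $N\ge N_0$ and*

$$\log(2N)\le\min\{\tfrac12\tau^{-1/2},\ H/16\}.\tag{3}$$

Under the conditions of (c), the worst-case reward falls from almost $\log n$ to almost zero within a constant factor of $F=Nk\log(1/\tau)$.

## 4 THE CONSTRUCTIONS

### 4.1 Noise that the other assay cannot see

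Choose a plane $E$ and subspaces $W,W'$ of dimension $m=\lfloor k/2\rfloor-1$, all mutually orthogonal. For a unit vector $x\in E$ and a small $r>0$, let

$$U=\sqrt{1-r^2}\,x+rw,\qquad V=\sqrt{1-r^2}\,x+rw',\tag{4}$$

where $w,w'$ are independent uniform unit vectors in $W,W'$. Every RNA–ATAC similarity depends only on the points $x$. We place the donors on the circle of $E$ at spacing of order $\sqrt\tau$, which is enough for the softmax to separate them. Moving a small fraction of cells then matches all moments up to a degree of order $\tau^{-1/2}$. After one random rotation of the whole space, the noise averages away the components of higher degree in any given statistic.

### 4.2 Clusters and random features

When $U=V$, noise weakens the similarity between cells of the same donor, so it is no longer free. We instead put each donor on about $M$ clusters. Their positions carry on the order of $MH$ nats, and matching one statistic costs a bounded number of nats. With $M$ of order $M_F$, enough freedom remains to keep different donors apart. This is profitable as long as an anchor is likely to meet a negative from its own cluster, that is, while $M$ is below $N$. Gaussian random features show that no other construction does much better.

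## 5 DISCUSSION

Within-donor sampling removes a reward that finite penalties remove only at great cost. For separate encoders in the range of Theorem 3.1, a small prediction loss and exactly matched statistics are compatible with almost complete recognition of the donor. Theorem 3.2 suggests an alternative when pooled negatives are wanted. The softmax can be computed on one embedding per cell, with the assays tied by a separate term, and $O(Nk\log(1/\tau))$ random features can be matched.

The results have limits. They concern population objectives and do not describe the path of gradient descent. They do not cover an adversary that keeps learning new statistics. The constants of Theorem 3.1 give no numerical bound at $\tau=0.1$, and we claim a tight exponent, up to a constant factor, only for $k\le\tau^{-1/4}$. Finally, the upper bounds control the reward for donor information, which can be small even when such information is present.

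## A PROOFS

The proofs follow the order of Section 3. The letter $A$ denotes an absolute constant that may change between lines. To *symmetrize* a law is to average it with its image under negation. In the lower bounds we may assume that $\varphi$ is even. Indeed, symmetrizing preserves the means of its even part and makes those of its odd part zero.

### A.1 Small corrections and spherical caps

**Lemma A.1 (Exact matching by a small correction).** *Let $\mathcal V$ be a finite-dimensional space of bounded Borel functions containing the constants. Let $\alpha_1,\dots,\alpha_n$ be probability measures with $|\int\psi\,d(\alpha_d-\alpha_1)|\le\gamma\sup|\psi|$ for all $d$ and all $\psi\in\mathcal V$. Then there are probability measures $\rho_d\ge(1-n\gamma)\alpha_d$ that agree on $\mathcal V$.*

*Proof.* By the separation theorem, the dual unit ball of $\mathcal V$ is the closure of the absolutely convex hull of the point evaluations. A convex set in finite dimension contains the interior of its closure, so this hull contains the dual ball of radius $\frac12$. Hence $\alpha_d-\alpha_1$ agrees on $\mathcal V$ with a finitely supported signed measure $\xi_d$ of total variation norm at most $2\gamma$. Since $1\in\mathcal V$, its parts $\xi_d^+$ and $\xi_d^-$ have equal mass, at most $\gamma$. The measures

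$$\alpha_d+\xi_d^-+\sum_{d'\ne d}\xi_{d'}^+$$

all agree on $\mathcal V$ with $\alpha_1+\sum_{d'}\xi_{d'}^+$. Their common mass lies in $[1,1+n\gamma]$, and we divide by it. □

**Lemma A.2 (Caps).** *Let $\zeta$ be a coordinate of a uniform unit vector in $\mathbb R^p$, $p\ge2$. Then $\Pr(1-\zeta^2\le s^2)\le s^{p-1}$ for $s\in[0,1]$, and $\mathbb E(1-\zeta^2)^{-a}\le2$ for $0<a\le(p-1)/4$.*

*Proof.* The density of $\sqrt{1-\zeta^2}$ is proportional to $y^{p-2}(1-y^2)^{-1/2}$. Substituting $y=sy'$ in its integral over $[0,s]$ gives the first claim. It follows that $\Pr((1-\zeta^2)^{-a}>z)\le z^{-2}$ for $z\ge1$, and integration gives the second. □

### A.2 Hiding the donor behind private noise

We prove Theorem 3.1. Fix $B\ge1$ and $r,\varepsilon\in(0,\frac12]$, to be chosen from $N$ and $\eta$. Throughout, $\tau$ is small in terms of these constants and $n$.

**Matching low moments.** Let $x_d$ be the point at angle $dB\sqrt\tau$ on the unit circle of $E$, and set

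$$t=\Big\lfloor\frac{\varepsilon}{n^2B\sqrt\tau}\Big\rfloor\ge\frac{\varepsilon}{2n^2B\sqrt\tau}.$$

By Bernstein's inequality, a trigonometric polynomial $\psi$ of degree at most $t$ has $\sup|\psi'|\le t\sup|\psi|$. Apply Lemma A.1 to the measures $\delta_{x_d}$ with $\gamma=tnB\sqrt\tau$, and symmetrize. This gives laws

$$\nu_d\ge(1-\varepsilon)\tfrac12(\delta_{x_d}+\delta_{-x_d})$$

on the circle that agree on all such polynomials.

Let $\alpha_d$ be the law of (4) with $x\sim\nu_d$. It is symmetric and supported on

$$\Omega=\{(u,v)\in\mathbb S^2:\langle u,v\rangle=1-r^2\},$$

on which $\mathsf O(k)$ acts transitively. Define three views of a pair in $\Omega$:

$$y^1=u,\qquad y^2=v,\qquad y^3=(u+v)/\sqrt{4-2r^2}.$$

Each is a unit vector and is affine in $x$. Every polynomial of degree at most $t$ in one view therefore has the same mean under all $\alpha_d$.

**High degrees are averaged away.** Let $P_l$ be the Gegenbauer polynomial of $\mathbb S$ with $P_l(1)=1$, and let $f_l$ be the component of $f\in L^2(\sigma)$ in the spherical harmonics of degree $l$. We use two classical identities, which follow from the Funk–Hecke formula and Laplace's integral (Atkinson & Han, 2012, Ch. 2). For a Haar orthogonal matrix $Q$, unit vectors $y,\tilde y$, and a coordinate $\xi$ of a uniform unit vector in $\mathbb R^{k-1}$,

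$$\mathbb E\,f(Qy)\tilde f(Q\tilde y)=\sum_lP_l(\langle y,\tilde y\rangle)\langle f_l,\tilde f_l\rangle,\qquad P_l(z)=\mathbb E\big(z+i\sqrt{1-z^2}\,\xi\big)^l.\tag{5}$$

Fix $0<a\le(m-1)/4$. The inequality $e^{-s}\le(a/(es))^a$ and Lemma A.2 give, for $l>t$,

$$|P_l(z)|\le\mathbb E\,e^{-t(1-z^2)(1-\xi^2)/2}\le2\Big(\frac{2a}{et(1-z^2)}\Big)^a.$$

Set $\kappa=(8a/(er^2t))^a$. We apply this bound in two ways.

First, two different views of one pair have inner product $z=1-r^2$ or $z=\sqrt{1-r^2/2}$. In both cases $1-z^2\ge r^2/4$, so

$$|P_l(\langle y^i,y^{i'}\rangle)|\le2\kappa\qquad(i\ne i',\ l>t).\tag{6}$$

Second, take the same view of independent pairs drawn from $\alpha_d$ and $\alpha_{d'}$. Their inner product $z$ is a convex combination of $\langle x,\tilde x\rangle$, $\langle w,\tilde w\rangle$ and $\langle w',\tilde w'\rangle$. One of the last two, call it $\zeta$, has weight at least $r^2/4$. Convexity of the square gives $1-z^2\ge r^2(1-\zeta^2)/4$. By Lemma A.2 with $p=m$,

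$$\mathbb E\,|P_l(\langle y^i,\tilde y^i\rangle)|\le4\kappa\qquad(l>t).\tag{7}$$

**A random rotation nearly matches every statistic.** Assume $\kappa\le\frac18$, which we check below. Let $\mathcal V$ be the space of functions on $\Omega$ spanned by $1$ and the coordinates of $\varphi(u)$, $\varphi(v)$ and $\varphi(\frac{u+v}2)$. Its dimension is at most $4F$. Each member has the form $\psi=\sum_{i=1}^3\psi^i(y^i)$ with bounded $\psi^i$.

Let $\|\psi\|_2$ be the $L^2$ norm under the invariant law on $\Omega$. By (5),

$$\|\psi\|_2^2=\sum_l\sum_{i,i'}P_l(\langle y^i,y^{i'}\rangle)\langle\psi_l^i,\psi_l^{i'}\rangle\ge\frac12\sum_{l>t}\sum_i\|\psi_l^i\|^2.$$

Here the term of degree $l$ is the squared norm of $\sum_i\psi^i_l(y^i)$. We dropped the terms with $l\le t$ and used (6) on the rest.

Put $\xi_d=\alpha_d-\alpha_1$. Again by (5),

$$\mathbb E\Big(\int\psi^i(Qy^i)\,d\xi_d\Big)^2=\sum_l\|\psi_l^i\|^2\iint P_l(\langle y^i,\tilde y^i\rangle)\,d\xi_d\,d\xi_d\le16\kappa\sum_{l>t}\|\psi_l^i\|^2.$$

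The terms with $l\le t$ vanish because the low moments agree, and (7) bounds the others. Summing over the three views with the Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\int\psi(Qu,Qv)\,d\xi_d\Big)^2\le96\kappa\|\psi\|_2^2.\tag{8}$$

Choose a basis of $\mathcal V$ consisting of an orthonormal system and functions with $\|\psi\|_2=0$. For the latter, the integral in (8) vanishes almost surely. Summing (8) over the former and over donors, we find one $Q$ such that, for all $d$ and all $\psi\in\mathcal V$,

$$\Big|\int\psi(Qu,Qv)\,d\xi_d\Big|\le\gamma\|\psi\|_2\le\gamma\sup|\psi|,\qquad\gamma=\sqrt{384\,nF\kappa}.$$

Lemma A.1 on $\Omega$, followed by symmetrization, gives a matched representation with laws $\rho_d\ge(1-n\gamma)\,Q\alpha_d$.

**The correction is small.** Let $\Lambda=k_\tau\log(e/(k_\tau\sqrt\tau))$ and choose

$$c_1=\frac{r^2\varepsilon}{16n^2B},\qquad a=c_1k_\tau,\qquad c=\frac{c_1}2,\qquad k_0=\Big\lceil\frac{32}{c_1}\Big\rceil.$$

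Since $k\ge k_0\ge15$, we have $a\le k/12\le(m-1)/4$. The lower bound on $t$ gives $\kappa\le(k_\tau\sqrt\tau/e)^a=e^{-c_1\Lambda}$.

The function $s\mapsto s\log(e/(s\sqrt\tau))$ increases up to $s=\tau^{-1/2}$. For $\tau\le k_0^{-4}$ it follows that $\Lambda\ge\frac{k_0}4\log(1/\tau)$. Condition (1) then yields $F\kappa\le e^{-c_1\Lambda/2}\le\tau^4$. Hence $\kappa\le\frac18$ and $n\gamma\le20n^{3/2}\tau^2$.

**The losses.** Under the laws $Q\alpha_d$, a negative with circle point $\tilde x$ contributes

$$\exp\big((1-r^2)(\langle x,\tilde x\rangle-1)/\tau\big)\le1$$

to the sum in the loss. Replacing each $\nu_d$ by $\frac12(\delta_{x_d}+\delta_{-x_d})$ therefore changes either loss by at most $(N+1)\varepsilon\log(N+1)$.

After this replacement, a negative contributes $1$ if $\tilde x=x$. Otherwise the angle between the points is at least $B\sqrt\tau$, and $1-\cos\theta\ge2\theta^2/\pi^2$ bounds its contribution by $e^{-B^2/7}$. The number of negatives with $\tilde x=x$ is ${\rm Bin}(N,\frac12)$ within donors and ${\rm Bin}(N,\frac1{2n})$ under pooling.

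For arbitrary embeddings the integrand of the loss lies in $[0,\log(N+1)+2/\tau]$. The two losses of $(\rho_d)$ thus differ from $g(\frac12)$ and $g(\frac1{2n})$ by at most

$$Ne^{-B^2/7}+(N+1)\varepsilon\log(N+1)+20(N+1)n^{3/2}\tau^2\big(\log(N+1)+2/\tau\big).$$

**The distance to the target.** Let $\rho_d^0$ be the law of (4) with $x=Sx_d$, rotated by $Q$. Then

$$\rho_d\ge(1-\varepsilon-n\gamma)\rho_d^0.\tag{9}$$

Under $\rho_d^0$, the squared distance of either embedding from $SQx_1$ is at most $r^2+(r^2+nB\sqrt\tau)^2$. On the remaining mass we draw $S$ independently, and the squared distance is at most $4$. Choosing $B$ large, $r$ and $\varepsilon$ small, and then $\tau_0$ small makes all errors at most $\eta$.

**The histogram.** A net of $\mathbb S$ of radius $\eta\tau/2$ gives a partition into at most $(1+4/(\eta\tau))^k$ sets of diameter at most $\eta\tau$. Let $\varphi$ list their indicators. In a matched representation, each within-donor negative can be coupled with a pooled negative in the same set. Every exponent in the loss then changes by at most $\eta$, so $\Gamma\le\eta$. □

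### A.3 Near-minimizers

We prove Corollary 3.1. Run the construction above with accuracy $\eta'$ and with $\varepsilon+n\gamma\le\varepsilon_0$. By (9), $\rho_d=(1-\varepsilon_0)\rho_d^0+\varepsilon_0\chi_d$ for a probability measure $\chi_d$.

Two separate encoders can realize this law. On common cells they generate $w$ and $w'$ from their private noise. On rare cells they generate a pair with law $\chi_d$ from the shared state, and each returns its own component. Let $P$ be an orthogonal map sending $Qx_1$ to $e_1$. By Jensen's inequality $g(\frac1{2n})\le\log(1+\frac N{2n})$. All terms of (2) are nonnegative, so every model within $\eta$ of the infimum has

$$\mathcal L_{\rm pool}\le\log\big(1+\tfrac N{2n}\big)+\eta+(1+\lambda)\eta'+4\lambda\varepsilon_0.$$

Now restrict the loss to the event that all $N+1$ cells are common. The InfoNCE bound states that the loss is at least $\log(N+1)-I(U;V)$ (van den Oord et al., 2018; Poole et al., 2019). On common cells, $U$ and $V$ are independent given $(D,S)$, so $I(U;V)\le I(V;D)+\log2$. Therefore

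$$\mathcal L_{\rm pool}\ge(1-\varepsilon_0)^{N+1}\big[\log\tfrac{N+1}2-I(V;D\mid\text{common})\big].$$

Since $\log\frac{N+1}2-\log(1+\frac N{2n})\ge\log n-\frac{2n}N$, the claim follows for small $\varepsilon_0$ and $\eta'$. □

### A.4 Upper bounds for identical embeddings

Let $\mu_d$ be the law of $U=V$ in donor $d$, and let $\bar\mu$ be the average of these laws. Write $\bar{\mathbb E}$ for the average over $d$ and $u\sim\mu_d$. Define

$$K\nu(u)=\int K(u,v)\,\nu(dv),\qquad\ell(u;\nu)=\mathbb E\log\Big(1+\sum_{j=1}^NK(u,V_j)\Big),\quad V_j\sim\nu.$$

Then $\Gamma=\bar{\mathbb E}[\ell(u;\mu_d)-\ell(u;\bar\mu)]$. The pointwise powers $K^j$ are positive definite and satisfy $0<K^j\le K\le1$. Put

$$\|\nu\|_{(j)}^2=\iint K^j\,d\nu\,d\nu,\qquad\Delta_j^2=\frac1n\sum_d\|\mu_d-\bar\mu\|_{(j)}^2.$$

**Lemma A.3 (Kernel inequalities).** *Let $\nu$ be a probability measure and $Y=1+\sum_{j<N}K(u,V_j)$ with independent $V_j\sim\nu$.*

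*(i) $N\,\mathbb EY^{-1}\le1/K\nu(u)$, and $\log(NK\nu(u))\le\ell(u;\nu)\le\log(1+NK\nu(u))$.*

*(ii) $\int d\nu/K\nu\le C$.*

*(iii) For bounded functions $\omega_d\ge0$,* $\ \big|\bar{\mathbb E}[\omega_d\,K^j(\mu_d-\bar\mu)]\big|\le\Delta_j\big(\bar{\mathbb E}[\omega_d^2\,K\mu_d]\big)^{1/2}$.

Part (ii) is a case of the maximum diversity theorem, for which we include a direct proof.

*Proof.* (i) With $K_j=K(u,V_j)$, we have $K\nu(u)\,\mathbb EY^{-1}=\mathbb E[K_N/Y]\le\mathbb E[K_N/\sum_{j\le N}K_j]=1/N$. Jensen's inequality gives $\ell\ge\mathbb E\log Y\ge-\log\mathbb EY^{-1}$, and it also gives the upper bound.

For the other parts, the inequality $2\omega(u)\omega(v)\le\omega(u)^2+\omega(v)^2$ shows that, for $\omega\ge0$,

$$\|\omega\nu\|_{(j)}^2\le\|\omega\nu\|_{(1)}^2\le\int\omega^2\,K\nu\,d\nu.\tag{10}$$

(ii) Take $\omega=1/K\nu$ and $s=\int\omega\,d\nu$. Since $K\sigma\equiv1/C$, the Cauchy–Schwarz inequality and (10) give $s/C\le\|\omega\nu\|_{(1)}\|\sigma\|_{(1)}\le\sqrt{s/C}$.

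(iii) The expectation is the average over $d$ of the $K^j$ inner product of $\omega_d\mu_d$ and $\mu_d-\bar\mu$. Apply the Cauchy–Schwarz inequality and (10). □

**Lemma A.4 (Random features).** *Some penalty of size $F$ forces $\Delta_j^2\le Aj^3H/F$ for all $j\ge1$ on every matched representation.*

*Proof.* Let $\tilde K=\sum_{j\ge1}a_jK^j$ with $a_j=4/(j(j+1)(j+2))$, so that $\sum a_j=1$ and $\sum ja_j=2$. This kernel is a power series in $\langle u,v\rangle$ whose coefficients are nonnegative and sum to one. Truncate it so that the omitted coefficients sum to at most $1/F$. The truncation equals $\langle\Psi(u),\Psi(v)\rangle$ for a finite-dimensional polynomial map $\Psi$ with $\|\Psi\|\le1$ and

$$\|\Psi(u)-\Psi(v)\|^2\le2(1-\tilde K(u,v))\le4(1-K(u,v))\le2\|u-v\|^2/\tau.$$

Thus $\Psi(\mathbb S)$ has covering numbers at most $(1+3/(\delta\sqrt\tau))^k$ at radius $\delta$. Let $T={\rm conv}\,\Psi(\mathbb S)-{\rm conv}\,\Psi(\mathbb S)$. For a standard Gaussian vector $\mathbf g$, Dudley's entropy integral gives $\mathbb E\sup_{x\in T}|\langle\mathbf g,x\rangle|\le A\sqrt H$.

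Theorem 1.1 of Liaw et al. (2017) states that, for bounded $T$ and a standard Gaussian matrix $G$ with $F$ rows,

$$\mathbb E\sup_{x\in T}\big|\|Gx\|-\sqrt F\|x\|\big|\le A\,\mathbb E\sup_{x\in T}|\langle\mathbf g,x\rangle|.$$

Fix $G$ for which the supremum on the left is at most $A\sqrt H$, and let $\varphi=G\Psi$. In a matched representation, $x=\int\Psi\,d(\mu_d-\bar\mu)$ lies in $T$ and has $Gx=0$. Hence

$$\sum_ja_j\|\mu_d-\bar\mu\|_{(j)}^2\le\|x\|^2+4/F\le AH/F.\qquad\square$$

**The upper bound in Theorem 3.2(a).** Put $q_d=K\mu_d+1/N$, $\bar q=K\bar\mu+1/N$ and $s=\max\{0,\log(q_d/\bar q)\}$, so that $s\le\log n$. Lemma A.3(i) and $\ell\ge0$ give $\ell(u;\mu_d)\ge\log(Nq_d/2)$ and $\ell(u;\bar\mu)\le\log(N\bar q)$. Hence $\Gamma\le\log2+\bar{\mathbb E}s$.

Take $\omega_d=\mathbf 1\{q_d\ge\bar q\}/\sqrt{q_d\bar q}$. Then

$$\omega_d\,K(\mu_d-\bar\mu)=2\sinh(s/2),\qquad\bar{\mathbb E}[\omega_d^2K\mu_d]\le\int\frac{d\bar\mu}{\bar q}\le N_*,$$

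where the last step uses $\bar q\ge1/N$ and Lemma A.3(ii). Lemma A.3(iii) and Jensen's inequality give $2\sinh(\bar{\mathbb E}s/2)\le\sqrt{N_*}\Delta_1$. Squaring yields

$$\Gamma\le\log2+\log\min\{n,\ 2+N_*\Delta_1^2\}.$$

We always have $\Delta_1\le1$, so Lemma A.4 gives $\Delta_1^2\le A/M_F$. Therefore $\Gamma\le R+A$. □

**Proof of Theorem 3.2(b).** Let $\delta=\eta/2$. By the Weierstrass theorem applied to $\log(1+z)/z$, there are $b_1,\dots,b_J$, depending only on $\eta$, with

$$0\le\log(1+z)-\sum_{j=1}^Jb_jz^j\le\delta z\qquad(0\le z\le1).$$

Let $\nu_\theta=(1-\theta)\bar\mu+\theta\mu_d$, and define $Y$ from $\nu_\theta$ as in Lemma A.3. The functions $\omega^{(j)}=N\,\mathbb EY^{-j}$ satisfy $\omega^{(j)}\le\omega^{(1)}\le\min\{N,1/K\nu_\theta\}$. Differentiating the product measure gives

$$\begin{aligned}\partial_\theta\ell(u;\nu_\theta)&=N\,\mathbb E\int\log\Big(1+\frac{K(u,v)}Y\Big)(\mu_d-\bar\mu)(dv)\\&\le\sum_jb_j\,\omega^{(j)}K^j(\mu_d-\bar\mu)+\delta\,\omega^{(1)}K\mu_d\\&\le\sum_jb_j\,\omega^{(j)}K^j(\mu_d-\bar\mu)+\delta+\delta(1-\theta)\,\omega^{(1)}K(\mu_d-\bar\mu).\end{aligned}$$

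The last line uses $\mu_d=\nu_\theta+(1-\theta)(\mu_d-\bar\mu)$. Since $\nu_\theta$ dominates both $\theta\mu_d$ and $(1-\theta)\bar\mu$, Lemma A.3(ii) gives

$$\bar{\mathbb E}\big[(\omega^{(j)})^2K\mu_d\big]\le\frac{\bar{\mathbb E}\,\omega^{(1)}}\theta\le\frac{N_*}{\theta(1-\theta)}.$$

Apply Lemma A.3(iii) and integrate, using $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$:

$$\Gamma\le\delta+\pi\sqrt{N_*}\Big(\delta\Delta_1+\sum_j|b_j|\Delta_j\Big).$$

By Lemma A.4, the second term is at most $\eta/2$ once $F\ge A_\eta N_*H$. □

### A.5 Lower bounds for identical embeddings

**Lemma A.5 (A spread family with equal statistics).** *Let $\mathcal P_1,\dots,\mathcal P_M$ be sets of $L$ unit vectors each. Let $\varepsilon\in(0,\frac12]$ and $h>0$ satisfy $F\log(1/\varepsilon)\le Mh/2$. For every $\varphi$ of size $F$ there are a set $\mathcal J\subseteq\{1,\dots,M\}$ with $|\mathcal J|\ge M/2$, random points $X_i\in\mathcal P_i$, and random probability measures $\chi_i$ on $\mathcal P_i$ with two properties. First, $\Pr(X_i=p)\le e^h/L$ for all $i\in\mathcal J$ and all $p$. Second, the integral of $\varphi$ against*

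$$(1-\varepsilon)\sum_{i\in\mathcal J}\delta_{X_i}+\varepsilon\sum_{i=1}^M\chi_i\tag{11}$$

*is not random.*

*Proof.* Let $\mathcal K=\sum_i{\rm conv}\,\varphi(\mathcal P_i)$, a convex polytope of dimension at most $F$. For each $x\in\prod_i\mathcal P_i$, the set $(1-\varepsilon)\sum_i\varphi(x_i)+\varepsilon\mathcal K$ lies in $\mathcal K$. It occupies at least a fraction $\varepsilon^F$ of the volume of $\mathcal K$ in its affine hull. Some point $y$ therefore belongs to at least $\varepsilon^FL^M$ of these sets. Draw $X$ uniformly from the corresponding tuples, and choose the $\chi_i$ so that

$$y=\sum_i\Big[(1-\varepsilon)\varphi(X_i)+\varepsilon\int\varphi\,d\chi_i\Big].$$

Choose a largest index set $I$ for which some value $x_I$ has $\Pr(X_I=x_I)\ge(e^h/L)^{|I|}$. The empty set qualifies. This probability is also at most $\varepsilon^{-F}L^{-|I|}$, so $|I|\le F\log(1/\varepsilon)/h\le M/2$.

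Condition on $X_I=x_I$ and let $\mathcal J$ be the complement of $I$. Maximality gives the first property. The terms $\varphi(X_i)$ with $i\in I$ are now constant, and subtracting them gives the second. □

**From the family to a reward.** Symmetrize (11) and divide by its mass, which is a constant in $[M/2,M]$. Let $\mu_1,\dots,\mu_n$ be independent copies of the result. Every realization is matched, so it suffices to bound $\mathbb E\Gamma$ from below.

Call an anchor *main* if it comes from the first sum in (11). The other anchors have a nonrandom total mass $\varepsilon'\le2\varepsilon$. At a main anchor $u$ of donor $d$ we have $K\mu_d(u)\ge1/(4M)$, and Lemma A.3(i) gives

$$\ell(u;\mu_d)-\ell(u;\bar\mu)\ge-\log\Big[\frac1n+4M\Big(\frac1N+\frac1n\sum_{d'\ne d}K\mu_{d'}(u)\Big)\Big].$$

Suppose that $\mathbb E\,K\mu'(X_i)\le b$ for $i\in\mathcal J$ and an independent copy $\mu'$. By symmetry and Jensen's inequality, main anchors have mean reward at least

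$$-\log\big[1/n+4M(1/N+b)\big].\tag{12}$$

**Separated clusters.** Assume (3) and $M\le N$. Take a maximal set $\mathcal P$ for which the vectors $\pm p$, $p\in\mathcal P$, are pairwise at least $\tau^{1/4}$ apart. By maximality the double caps $\{u:1-\langle u,p\rangle^2\le\tau^{1/2}\}$ cover $\mathbb S$. Lemma A.2 gives $|\mathcal P|\ge\tau^{-(k-1)/4}\ge e^{H/8}$. Between distinct vectors of $\pm\mathcal P$ the kernel is at most $e^{-\tau^{-1/2}/2}\le1/N$.

Choose $M$ disjoint subsets $\mathcal P_i$ of size $L=\lfloor|\mathcal P|/M\rfloor$, and let $h=H/16$. Then $LM\ge|\mathcal P|/2\ge Ne^h$. Each donor gives mass at most $1/M$ to $\mathcal P_i$, so

$$\mathbb E\,K\mu'(X_i)\le\frac1N+\frac{e^h}{LM}\le\frac2N.$$

At every anchor, $K\bar\mu\le1/M+1/N$, so the reward is at least $-\log(2+N/M)$. The quantity (12) is at most $\log(2+N/M)$. Combining the two kinds of anchors, we obtain

$$\Gamma^*(F)\ge-\log\Big(\frac1n+\frac{12M}N\Big)-4\varepsilon\log\Big(2+\frac NM\Big)\quad\text{whenever }F\log\frac1\varepsilon\le\frac{MH}{32}.\tag{13}$$

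**Proof of Theorem 3.2(c).** Take

$$\rho=\frac\eta{48n},\qquad N_0=\frac1\rho,\qquad M=\lceil\rho N\rceil\le2\rho N,\qquad\varepsilon=\frac\eta{8\log(2+1/\rho)},\qquad a=\frac\rho{32\log(1/\varepsilon)}.$$

If $F\le aNH$, then (13) applies. Its first term is at least $\log n-\eta/2$, and its second is at least $-\eta/2$. □

**The lower bound in Theorem 3.2(a).** Put $\beta=\log(16N_*)$ and $\varepsilon=1/\beta$. Identical donors are matched, so $\Gamma^*\ge0$. We may therefore assume that $R$ exceeds a large constant multiple of $\log\beta$. Splitting the integral that defines $C$ at distance $\tau^{1/4}$ and using Lemma A.2 gives

$$1/C\le e^{-H/8}+e^{-\tau^{-1/2}/2}.\tag{14}$$

*Suppose that (3) holds.* Then $N_*=N$ by (14). Take $M=\lceil32M_F\log\beta\rceil$, which is at most $N$ by the assumption on $R$. Equation (13) gives $\Gamma^*(F)\ge R-\log(1+396\log\beta)-4$, which suffices.

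*Suppose that (3) fails.* Together with (14), this implies $\min\{\frac12\tau^{-1/2},H/16\}\le\beta$. Let $h=\max\{1,k\tau^2\}$ and $M=\lceil2F\log\beta/h\rceil$. Then

$$H/h\le\min\{H,\tau^{-3}\}\le(2\beta)^6,\qquad M\le3(2\beta)^6M_F\log\beta.$$

Let all the $\mathcal P_i$ equal one set of $L$ points such that $\frac1L\sum_pK(p,v)^h\le2\int K(u,v)^h\sigma(du)$ for all $v$. A large independent sample from $\sigma$ has this property, by the uniform law of large numbers on the compact sphere. For $i\in\mathcal J$ and every $v$,

$$\mathbb E\,K(X_i,v)\le\big(\mathbb E\,K(X_i,v)^h\big)^{1/h}\le2e\Big(\int K(u,v)^h\sigma(du)\Big)^{1/h}\le\frac9C.$$

The last step is immediate for $h=1$. For $h=k\tau^2$, use $\int e^{s\langle u,v\rangle}\sigma(du)\le e^{s^2/(2k)}$, which bounds the root by $e^{1/2-1/\tau}$, and $1/C\ge e^{-1/\tau}$. By (12), main anchors have mean reward at least $-\log(1/n+40M/N_*)$. This quantity is at most $\beta$.

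Let $\chi$ be the law of the other anchors of donor $d$, so that $\mu_d\ge\varepsilon'\chi$. Their reward is at least $-\log(2N)$. By Lemma A.3(i) it is also at least $\log(\varepsilon'K\chi(u)/2)$, whose mean under $\chi$ is at least $-\log(2C/\varepsilon')$ by Jensen's inequality and Lemma A.3(ii). These anchors thus contribute at least $-\varepsilon'\log(2N_*/\varepsilon')\ge-3$. Since $\varepsilon'\beta\le2$,

$$\Gamma^*(F)\ge-\log\Big(\frac1n+\frac{40M}{N_*}\Big)-5\ge R-A\log\beta.\qquad\square$$
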